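# FIXED RATIO APPROXIMATION OF THE PRIZE-COLLECTING ASYMMETRIC TRAVELING SALESMAN PROBLEM WITH A QUOTA AND ANY NUMBER OF TOURS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Prize-Collecting Asymmetric Traveling Salesman Problem for a fleet whose depots are not prescribed. The input is a complete digraph with non-negative arc costs obeying the triangle inequality, prizes and penalties at the nodes, opening costs of admissible depots, a quota $Q$, and an integer $k$. One has to choose at most $k$ closed walks, each with a depot, that together collect a prize of at least $Q$. The sum of transportation costs, opening costs, and penalties of the skipped nodes is to be minimized. We give a polynomial time algorithm whose approximation ratio is an absolute, though large, constant. The number $k$ is part of the input, and neither $k$ nor $Q$ is violated. The algorithm uses as black boxes two recent results, by M. Christalla and V. Traub for prescribed depots and by J. Zhao and M. Xiao for a single tour. Its new ingredient is a rounding of fractional families of closed walks that loses nothing in the number of walks or in the collected prize.

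**Keywords:** Prize-Collecting Traveling Salesman Problem, Asymmetric costs, Cycle cover, Location routing, Fixed approximation ratio.

## 1. Introduction

In the prize-collecting model of E. Balas [2], a salesperson decides which cities to visit. Visited cities bring prizes, skipped cities incur penalties, and the prizes must add up to a given quota.

K. Rizhenko, K. Neznakhina, and M. Khachay [16] obtained a fixed-ratio algorithm for the asymmetric version of this problem (PCATSP) without the quota. Their tour has no prescribed depot, so the algorithm must also decide where to place it. It does so by trying every pair of nodes that the tour might contain.

This raises a question: *does a fixed ratio survive when there are $k$ tours to place?* Enumeration now takes time $n^{\Theta(k)}$. Restoring the quota creates a further obstacle. With one known depot, the quota and the penalties can be handled by two separate tours, which are then glued at the depot. With free depots, the two solutions may lie in different parts of the network, and their union may need $2k$ vehicles.

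We answer the question affirmatively, with the quota included.

### 1.1. Related work

Three lines of research are relevant.

The first concerns a single asymmetric tour. O. Svensson, J. Tarnawski, and L. Végh [17] found the first fixed-ratio algorithm for the Asymmetric Traveling Salesman Problem (ATSP). Its ratio was improved in [18, 19] and brought below $12.27$ in [11]. Using the threshold rounding of [3], the paper [16] transfers such guarantees, taken relative to the Held–Karp bound, to the PCATSP without a quota. The ratio grows by one, and by less if the threshold is randomized as in [9]. Recently, J. Zhao and M. Xiao [20] obtained a fixed ratio for one rooted tour with a quota. Together with the gluing mentioned above, these results settle the case $k=1$.

The second concerns several asymmetric tours that visit all nodes. M. Khachay, K. Neznakhina, and K. Ryzhenko [13] approximate covers by a bounded number of cycles. For any number of *prescribed* depots, Z. Friggstad [8] gave an $O(\log n)$-approximation, and M. Christalla and V. Traub [7] achieved the ratio $12+2\sqrt2+\varepsilon$.

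The third concerns symmetric costs. Here, fixed ratios are known for routing from $k$ freely chosen depots [4] and for prescribed depots with penalties and a quota of unit prizes [15]. Meeting a bound on the number of centers and a coverage requirement simultaneously is also the main difficulty of $k$-median with outliers [6, 14].

For asymmetric costs, free depots, and $k$ in the input, we know of no earlier polynomial time algorithm with a fixed ratio, even if all nodes must be visited.

### 1.2. Our contribution

Under the triangle inequality, we approximate the $k$-tour problem with penalties, a quota, and depot opening costs within the ratio $2400(\beta+1)$ in polynomial time. Here $\beta$ is the absolute constant of [20] recalled in Theorem 2. We have not optimized the ratio, and the specialized algorithms above are better in the cases they cover.

We start from a fractional family of routes of total weight at most $k$. Sampling $k$ of them guarantees only a $1-1/e$ fraction of the prize, as for an arbitrary set system. However, intersecting closed walks can be driven by one vehicle. We therefore group the routes into clusters and let the vehicle of a cluster drive several of its routes. If the clusters are formed greedily, these additional routes compensate for the sampling loss at every node whose fractional coverage is below $7/8$. The other nodes are attached to clusters in advance. This overdraws the number of vehicles, and we recover the excess by merging clusters.

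Several devices are borrowed: pipage rounding [1], the ellipsoid method with approximate separation [5], and, from center problems with outliers, ball constraints and greedy clustering by fractional coverage (see, e.g., [12]). Visiting well-covered nodes outright while oversampling the others appears in [20] for one rooted tour. Our own contribution is the construction of the clusters and its analysis in Lemmas 4 and 5.

Section 2 states the problem, and Section 3 collects the tools. The algorithm is described in Section 4 and analyzed in Section 5. Section 6 lists open questions.

## 2. Problem statement

An instance of the $k$-PCATSP consists of a complete digraph $G=(V,A)$ on $n$ nodes with arc costs satisfying
$$c(u,w)\le c(u,v)+c(v,w)\qquad (u,v,w\in V), \tag{2.1}$$
where $c(v,v)=0$, together with the following data:

- a prize $p_v$ and a penalty $\pi_v$ for each node $v$;
- a non-empty set $D\subseteq V$ of admissible depots with opening costs $f_r$, $r\in D$;
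- a quota $Q\le p(V)$ and a number $k\ge1$.

All numbers are non-negative integers written in binary. For a vector $p$ and a set $U$, we write $p(U)=\sum_{v\in U}p_v$.

A *route* is a closed walk $W$, possibly consisting of one node, with a marked node $r(W)\in D$ on it. Its transportation cost is $c(W)$, and its full cost is $\ell(W)=c(W)+f_{r(W)}$. A feasible solution is a family $\mathcal R$ of at most $k$ routes whose set $U$ of visited nodes satisfies $p(U)\ge Q$. We minimize
$$\operatorname{cost}(\mathcal R)=\sum_{W\in\mathcal R}\ell(W)+\pi(V\setminus U)$$
and denote the optimum by $\mathrm{OPT}$. Two routes with a common node can be concatenated, with one depot dropped. Hence, by (2.1), any solution can be converted into node-disjoint cycles and single nodes at no additional cost.

The following problems are special cases with $f=0$:

(i) the problem of [16], for $D=V$, $k=1$, and $Q=0$ (see also Remark 1);

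(ii) the minimum cost cover of $V$ by at most $k$ cycles, for $D=V$, $p\equiv1$, and $Q=n$;

(iii) the multi-depot ATSP with penalties and a quota, for $k=|D|$.

## 3. Preliminaries

Let $d(u,v)=c(u,v)+c(v,u)$ be the cost of the *round trip* between $u$ and $v$. The function $d$ is symmetric and obeys the triangle inequality. Any two nodes of a closed walk $W$ satisfy $d(u,v)\le c(W)$. The set of arcs with exactly one end in $S$ is denoted by $\delta(S)$, and the incidence vector of $X$ by $\chi^X$.

We use the following two results.

**Theorem 1** [7, Theorem 3.2]. *Fix $\alpha>12+2\sqrt2$. Given a complete digraph with non-negative arc costs and a non-empty set $R\subseteq V$, one can find in polynomial time an Eulerian multiset $F$ of arcs such that every component of $(V,F)$ meets $R$ and $c(F)$ is at most $\alpha$ times*
$$\min\big\{c(x)\colon\ x\ge0\text{ is a circulation},\ \ x(\delta(S))\ge2\ \ (\varnothing\ne S\subseteq V\setminus R)\big\}. \tag{3.1}$$

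**Theorem 2** [20, Theorem 4]. *There are an absolute integer $\beta\ge1$ and a polynomial time algorithm with the following property. Given costs satisfying (2.1), non-negative rational node weights, a node $r$, and $\lambda\ge0$, it finds a closed walk through $r$ of cost at most $\beta\lambda$. The node set of this walk weighs at least as much as that of any closed walk through $r$ of cost at most $\lambda$.*

Throughout, $\alpha$ is a fixed rational number admissible in Theorem 1, for instance $\alpha=15$. We apply that theorem in the following form.

**Lemma 1.** *Let closed walks $W$ with weights $z_W\ge0$ be given, each containing a node of $R\neq\varnothing$. Suppose that every node of a set $U$ lies on walks of total weight at least $\gamma>0$. Then one can find in polynomial time closed walks $T_r\ni r$, $r\in R$, whose node sets partition $U\cup R$ and whose total cost is at most $(\alpha/\gamma)\sum_W z_Wc(W)$.*

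P r o o f. Shortcut every walk to $U\cup R$ and add up the resulting arc vectors with coefficients $z_W/\gamma$. If $v\in S\subseteq U\setminus R$, then every walk through $v$ enters and leaves $S$. Thus, the sum is feasible in (3.1) for the subgraph induced by $U\cup R$. Apply Theorem 1 and take an Euler tour of each component. If a tour contains several nodes of $R$, shortcut all but one of them and turn the removed nodes into single-node walks. □

By a *coverage function* on $[0,1]^N$ we mean an explicitly given function
$$\Phi(t)=\sum_j b_j\Big(1-\prod_{i\in N}(1-q_{ij}t_i)\Big),\qquad b_j\ge0,\quad q_{ij}\in[0,1].$$
The next lemma is a form of pipage rounding [1]. A maximum over the empty set is taken to be zero.

**Lemma 2.** *Let $\Phi$ be a coverage function, let $N=N^+\cup N^-$ be a partition, and let $w\in\mathbb Q_+^N$ and a rational $t\in[0,1]^N$ be given. One can find in polynomial time a set $X\subseteq N$ such that $\Phi(\chi^X)\ge\Phi(t)$, $|X|\le\lceil t(N)\rceil$, and*
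$$w(X\cap N^+)\le\sum_{i\in N^+}w_it_i+\max_{i\in N^+}w_i, \tag{3.2}$$
$$w(N^-\setminus X)\le\sum_{i\in N^-}w_i(1-t_i)+\max_{i\in N^-,\ t_i<1}w_i. \tag{3.3}$$

P r o o f. Integral coordinates will never change, so we may assume that initially there are none. The function $\Phi$ is non-decreasing. It is convex along any line on which one coordinate increases and another decreases at the same rate. Hence, two fractional coordinates can be changed, keeping their sum and not decreasing $\Phi$, until one of them becomes integral.

Sort each of $N^+$ and $N^-$ by non-increasing $w$. While one of these lists has two fractional coordinates, apply the above step to its first two. If two fractional coordinates then remain, one in each list, apply the step to them. Finally, raise the last fractional coordinate, if any, to one. The resulting set $X$ satisfies the first two claims.

Let $I$ be a prefix of either list. An operation changes the sum over $I$ only by moving the unique fractional coordinate of $I$. Therefore, for the initial vector $t$,
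$$\lfloor t(I)\rfloor\le|X\cap I|\le\lceil t(I)\rceil.$$
On each list, $w$ is a non-negative combination of the incidence vectors of prefixes, and the coefficients sum to the largest weight in the list. This gives (3.2) and (3.3). □

We now introduce the linear model. For a guess $B>0$ of the optimum, put
$$L=3(\beta+1)B,\qquad K=(8\alpha+6)L,\qquad \mathrm{Ball}(u)=\{v\in V\colon d(u,v)\le K\}.$$
Note that $6B\le L\le K$. The system $\mathrm{LP}_B$ has a variable $y_v\in[0,1]$ for each node and a *weight* $z_W\ge0$ for each route without repeated nodes that satisfies $\ell(W)\le L$:
$$\sum_W z_W\le k, \tag{3.4}$$
$$\sum_W z_W\,\ell(W)\le L, \tag{3.5}$$
$$y_v\le\sum_{W\ni v}z_W\qquad(v\in V), \tag{3.6}$$
$$\sum_{v\in V}p_vy_v\ge Q,\qquad \sum_{v\in V}\pi_v(1-y_v)\le B, \tag{3.7}$$
$$\sum_{W\colon d(u,r(W))\le K+L}z_W\ge1\qquad\big(u\in V\colon\ \pi(\mathrm{Ball}(u))>B\big). \tag{3.8}$$

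Constraints (3.8) cannot be omitted. Take $V=D=\{u,v\}$, $f=0$, $k=Q=1$, $\pi_v=p_u=0$, and $c(u,v)=c(v,u)=\pi_u=p_v=M$. Then $\mathrm{OPT}=M$. Yet the single-node routes at $u$ and $v$, with weights $1-1/M$ and $1/M$, satisfy (3.4)–(3.7) for $B=1$.

## 4. Approximation algorithm

The main Algorithm $\mathcal A$ calls a subroutine $\mathcal A_B$ for several guesses $B$. The subroutine partitions the routes of a fractional solution into *clusters*. A cluster $C$ consists of

- a *core* $V_C\subseteq V$ and a closed walk $T_C$ visiting it;
- a family $\mathcal W_C$ of routes, each containing a node of the core;
- a *mass* $m_C\in(0,1]$, to be thought of as the probability that $C$ receives a vehicle.

Steps 2–5 build the *heavy* clusters, and Step 6 builds the *light* ones. If Step 2 produces no star, then the set $H$ of Step 3 is empty and Steps 3–5 are skipped.

---

**Algorithm $\mathcal A_B$**

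**Input:** an instance of the $k$-PCATSP and a rational $B>0$

**Parameters:** the algorithms of Theorems 1 and 2

**Output:** a feasible solution, or failure

**1. Fractional solution.** Run the procedure of Lemma 3 below, and stop if it fails. Otherwise, let $(z,y)$ be the solution of $\mathrm{LP}_B$ it returns. For each node $v$, select routes through $v$ of total weight exactly $y_v$, splitting at most one route into two copies that share its weight. We say that the selected routes *serve* $v$. Whenever a route is split, both copies keep the nodes it already serves. Discard the routes that have zero weight or serve no node.

**2. Stars.** Initially, all routes are *free*. While some node is served by free routes of total weight at least $3/4$, choose a node $a_i$ for which this weight is largest. The free routes serving $a_i$ form the *star* $\mathcal S_i$ and cease to be free. Let $a_1,\dots,a_h$ be the chosen nodes, in order.

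**3. Cores.** Put $H=\{v\colon y_v\ge7/8\}$. Apply Lemma 1 to the routes of the stars, with $R=\{a_1,\dots,a_h\}$, $U=H$, and $\gamma=1/8$. Let $T_i\ni a_i$ be the resulting walks and $V_i$ their node sets.

**4. Merging.** A route *meets* a set if it serves a node of that set. It is *shared* if it meets at least two of the sets $V_i$. Apply Lemma 2, with $N=N^+$ the set of shared routes, to the vector with coordinates $\min\{1,5z_W\}$, the weights $w_W=\ell(W)$, and the function
$$t\mapsto\sum_{i=1}^h\Big(1-\prod_{W\in N\text{ meets }V_i}(1-t_W)\Big).$$
Call indices $i,j$ adjacent if a selected route meets both $V_i$ and $V_j$. Each connected component of this graph on $\{1,\dots,h\}$ defines a heavy cluster $C$. Its core $V_C$ is the union of the corresponding sets $V_i$. Its walk $T_C$ is composed of the corresponding walks $T_i$ and selected routes. Its *center* $a_C$ is the node $a_i$ of least index in its core.

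**5. Expensive clusters.**

(a) If two heavy clusters satisfy $d(a_C,a_{C'})\le2K+2L$, unite one such pair, joining their walks by the round trip between the centers. This is the *close case*. Otherwise, we are in the *distant case*.

(b) Let $\mathcal W^+$ be the family of routes meeting some $V_i$. Put each of them into $\mathcal W_C$ for one cluster $C$ whose core it meets, with $\mathcal S_i$ going to the cluster that contains $a_i$. Set $m_C=\max_{v\in V_C}y_v$. Call $C$ *expensive* if $\pi(V_C)>K$.

(c) In the distant case only, do the following for each expensive $C$ with $z(\mathcal W_C)<1$. Among the routes $W\notin\mathcal W^+$ with $d(a_C,r(W))\le K+L$, take a family of total weight $1-z(\mathcal W_C)$, splitting one route if necessary. Extend each of them by the round trip between its depot and $a_C$, leave its served nodes unchanged, and add it to $\mathcal W_C$.

(d) In both cases, raise $m_C$ to one for every expensive $C$.

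**6. Light clusters.** While some routes belong to no cluster, choose a node $a$ served by the largest total weight of such routes. Create a light cluster $C$ in which $\mathcal W_C$ consists of the unassigned routes serving $a$. Set $V_C=\{a\}$ and $m_C=z(\mathcal W_C)$, and let $T_C$ be the single-node walk at $a$.

**7. Base routes.** For each cluster $C$, let $y_v^C$ be the total weight of the routes in $\mathcal W_C$ that serve $v$. Apply Lemma 1 to $\mathcal W_C$ with $R=V_C$, $U=\{v\colon y_v^C\ge m_C/2\}$, and $\gamma=m_C/2$, and put $U_C=U\cup V_C$. Compose the *base route* $F_C$ of the resulting walks, the walk $T_C$, and a route of $\mathcal W_C$ with the least $\ell$, which supplies the depot.

**8. Choice of clusters.** For $W\in\mathcal W_C$, put $\tau_W=\min\{1,9z_W/m_C\}$. Define
$$q_{Cv}=\begin{cases}1,& v\in U_C,\\[2pt] 1-\prod_{W\in\mathcal W_C\text{ serves }v}(1-\tau_W),& v\notin U_C,\end{cases}\qquad \Phi(t)=\sum_{v\in V}p_v\Big(1-\prod_C(1-q_{Cv}t_C)\Big),$$
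$$\ell_C=\frac1{m_C}\sum_{W\in\mathcal W_C}z_W\,\ell(W).$$
Apply Lemma 2 to $\Phi$ and the vector $m$. Here $N^+$ consists of the light clusters, with $w_C=\ell_C$, and $N^-$ consists of the heavy clusters, with $w_C=\pi(V_C)$. Let $O$ be the selected set, and put $U_O=\bigcup_{C\in O}U_C$.

**9. Detours.** Apply Lemma 2, with $N=N^+=\bigcup_{C\in O}\mathcal W_C$, to the vector $\tau$, the weights $w_W=\ell(W)$, and the function
$$\Psi(t)=\sum_{v\notin U_O}p_v\Big(1-\prod_{W\in N\text{ serves }v}(1-t_W)\Big).$$
Let $Y$ be the selected set. For each $C\in O$, **output** the route $F_C$ with the walks of $Y\cap\mathcal W_C$ spliced into it.

---

The main algorithm is a bisection on $B$. Put
$$\rho=48(3\alpha+5)(\beta+1). \tag{4.1}$$

---

**Algorithm $\mathcal A$**

**Input:** an instance of the $k$-PCATSP

**Output:** a $\rho$-approximate solution

1. Run $\mathcal A_B$ for $B=1/(\rho+1)$. If it succeeds, output its solution and stop.
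2. Set $B_0=0$ and $B_1=n\max_{a\in A}c(a)+\max_{r\in D}f_r$.
3. While $B_1>B_0+1$, run $\mathcal A_B$ for $B=\lfloor(B_0+B_1)/2\rfloor$. Set $B_1=B$ if it succeeds, and $B_0=B$ if it fails.
4. Output the solution of $\mathcal A_{B_1}$.

---

## 5. Theoretical guarantees

We first explain how the fractional solution is found.

**Lemma 3.** *There is a polynomial time procedure that either returns a solution of $\mathrm{LP}_B$ with polynomially many non-zero variables or fails. It fails only if $B<\mathrm{OPT}$.*

P r o o f. Let $\Lambda=\{2^{-i}B\colon 0\le i\le\lceil\log_2n\rceil\}$. A *column* is a pair $(W,\lambda)$, where $W$ is a route without repeated nodes, $\lambda\in\Lambda$, $f_{r(W)}\le\lambda$, and $c(W)\le\beta\lambda$. A column is *exact* if $c(W)\le\lambda$.

Consider the auxiliary system obtained from $\mathrm{LP}_B$ by indexing the weights by columns and replacing (3.5) with
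$$\sum_{(W,\lambda)}\lambda\, z_{W,\lambda}\le3B. \tag{5.1}$$
Every column has $\ell(W)\le(\beta+1)\lambda$. Hence, a solution of the auxiliary system gives a solution of $\mathrm{LP}_B$.

Suppose that $B\ge\mathrm{OPT}$. We claim that the auxiliary system has a solution using only exact columns. Take an optimal solution consisting of at most $n$ disjoint routes without repeated nodes. Pair each route $W$ with the least $\lambda\in\Lambda$ such that $\lambda\ge\ell(W)$, give this column weight one, and let $y$ indicate the visited nodes. Since $\lambda\le2\ell(W)+B/n$, inequality (5.1) holds. Constraints (3.4), (3.6), and (3.7) are immediate. If $\pi(\mathrm{Ball}(u))>B$, then some route of the optimal solution visits $\mathrm{Ball}(u)$. Its depot is within distance $K+B$ of $u$, so (3.8) holds too.

Write the auxiliary system, restricted to a set $J$ of columns, as $\sum_{j\in J}z_jg_j+My\le b$ with $z,y\ge0$. It has $O(n)$ rows. By Farkas' lemma, it is feasible if and only if the polyhedron
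$$P(J)=\{\xi\ge0\colon\ \xi^{\top}M\ge0,\ \ \xi^{\top}b\le-1,\ \ \xi^{\top}g_j\ge0\ \ (j\in J)\}$$
is empty. For $j=(W,\lambda)$, we have
$$\xi^{\top}g_j=\varphi_\xi(r(W),\lambda)-\sum_{v\in W}\mu_v,$$
where $\mu_v$ are the coordinates of $\xi$ corresponding to (3.6), and $\varphi_\xi$ depends on the column only through its depot and $\lambda$.

Given $\xi$, first check the inequalities that do not involve columns. If they hold, run the algorithm of Theorem 2 with node weights $\mu$ for all $r\in D$ and $\lambda\in\Lambda$ such that $f_r\le\lambda$. After shortcutting, each run yields a column whose value $\xi^\top g_j$ is at most that of every exact column with the same $r$ and $\lambda$. If none of the columns found gives a violated inequality, then $\xi$ certifies that the system of exact columns is infeasible. In this event $B<\mathrm{OPT}$, and we report failure.

Use this routine as the separation oracle of the ellipsoid method [10]. If failure is never reported, the method certifies emptiness after generating a set $J$ of polynomially many columns. The same run is valid for $P(J)$, so $P(J)=\varnothing$. It remains to solve the auxiliary system restricted to $J$. □

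From now on, assume that Step 1 has succeeded. Order the clusters as follows: first the heavy ones, by the indices of their centers, and then the light ones, in order of creation. Denote this order by $\prec$.

**Lemma 4.** *Steps 2–6 are well defined, and the resulting clusters have the following properties.*

(a) $\sum_Cm_C\le k$.

(b) *For every node $v$ and every cluster $C$,*
$$\sum_{C'}y_v^{C'}=y_v,\qquad \sum_{C'\succeq C}y_v^{C'}\le m_C. \tag{5.2}$$

(c) *The cores of the heavy clusters are disjoint and cover $H$. Each heavy cluster has $z(\mathcal W_C)\ge3/4$, $m_C\ge3/4$, and $m_C\ge y_v$ for all $v\in V_C$. Moreover,*
$$\sum_{C\text{ heavy}}(1-m_C)\,\pi(V_C)\le B. \tag{5.3}$$

(d) *We have $\sum_Cc(T_C)\le3K+2L$ and $\sum_Wz_W\ell(W)\le2L$. Every route has $\ell(W)\le K+2L$, and the routes of light clusters have $\ell(W)\le L$.*

P r o o f. When Step 2 ends, the free routes serving any node weigh less than $3/4$. Thus, each node of $H$ lies on star routes of total weight at least $1/8$. So Step 3 is well defined, and $\sum_ic(T_i)\le8\alpha L$ by (3.5).

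*The effect of Step 4.* Put $m_i=\max_{v\in V_i}y_v$, so that $3/4\le z(\mathcal S_i)\le m_i\le1$. Let $e_i$ be the weight of the shared routes meeting $V_i$, and let $\sigma_i=\min\{e_i,1/4\}$.

Let $\mathcal P_i$ consist of $\mathcal S_i$ and all routes that meet $V_i$ but no other $V_j$. Every route of $\mathcal S_j$ meets $V_j$, so the families $\mathcal P_i\subseteq\mathcal W^+$ are pairwise disjoint. We have $z(\mathcal P_i)\ge3/4\ge m_i-1/4$. Since the routes meeting $V_i$ weigh at least $m_i$, we also have $z(\mathcal P_i)\ge m_i-e_i$. Consequently,
$$\sum_im_i\le z(\mathcal W^+)+\sum_i\sigma_i. \tag{5.4}$$

At the starting vector, the function of Step 4 is at least
$$\sum_i(1-e^{-5\sigma_i})\ge\frac83\sum_i\sigma_i.$$
Here we used concavity on $[0,1/4]$ and the inequality $1-e^{-5/4}>2/3$. Hence, the selected routes meet at least $\frac83\sum_i\sigma_i$ of the sets $V_i$. Each such index belongs to a component with at least two indices. The number of components is therefore at most $h-\frac43\sum_i\sigma_i$.

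Keeping only the largest $m_i$ in each component thus deletes at least $\frac43\sum_i\sigma_i$ terms from the left side of (5.4). Each deleted term is at least $3/4$. Therefore, after Step 4,
$$\sum_{C}\max_{v\in V_C}y_v\le z(\mathcal W^+). \tag{5.5}$$
By (3.2), the selected routes cost at most $6L$. At this point, then, $\sum_Cc(T_C)\le8\alpha L+6L=K$.

*The effect of Step 5.* All claims of (c) hold after Step 5(b). In particular, (5.3) follows from (3.7), because the cores are disjoint and $m_C\ge y_v$ on $V_C$. These claims remain true afterwards. By (5.3), before the masses are raised,
$$\sum_{C\text{ expensive}}(1-m_C)\le B/K\le1/2. \tag{5.6}$$
We claim that, at the end of Step 5,
$$\sum_{C\text{ heavy}}m_C\le\sum_{C\text{ heavy}}z(\mathcal W_C). \tag{5.7}$$

In the close case, uniting two clusters lowers the left side of (5.5) by at least $3/4$. Step 5(d) adds at most $1/2$ by (5.6). This proves (5.7).

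Consider the distant case. Here $V_C\subseteq\mathrm{Ball}(a_C)$, since $c(T_C)\le K$. Call a route *near* $C$ if $d(a_C,r(W))\le K+L$. Let $C\ne C'$ be heavy clusters, so that $d(a_C,a_{C'})>2K+2L$. Before any extension,

- no route meets both $V_C$ and $V_{C'}$, as this would give $d(a_C,a_{C'})\le K+L+K$;
- no route near $C$ meets $V_{C'}$, as this would give $d(a_C,a_{C'})\le(K+L)+L+K$;
- no route is near both $C$ and $C'$, as this would give $d(a_C,a_{C'})\le2(K+L)$.

By the first observation, $z(\mathcal W_C)\ge m_C$ for every heavy $C$ after Step 5(b). If $C$ is expensive, then $\pi(\mathrm{Ball}(a_C))>K\ge B$, so the routes near $C$ weigh at least one by (3.8). By the second observation, each of them lies in $\mathcal W_C$ or outside $\mathcal W^+$. By the third, no other cluster competes for them. Thus, Step 5(c) can be carried out, and after it $z(\mathcal W_C)\ge1$ for each expensive $C$. Now (5.7) holds term by term.

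Light clusters have $m_C=z(\mathcal W_C)$. Hence, (5.7) and (3.4) imply (a).

*Property* (d). Step 5(a) adds at most $2K+2L$ to the walks $T_C$. The routes extended for a cluster $C$ weigh at most $1-m_C$, with $m_C$ taken before it is raised. By (5.6), the extended routes weigh at most $B/K$ in total. Each extension costs at most $K+L$, so $\sum_W z_W\ell(W)$ grows by at most $(K+L)B/K\le2B\le L$. A route is extended at most once, and only when it joins a heavy cluster.

*Property* (b). Every route ends up in exactly one cluster, which gives the equality in (5.2). For a light cluster, the inequality restates the greedy rule of Step 6. Let $C$ be heavy, with center $a_i$. The stars $\mathcal S_1,\dots,\mathcal S_{i-1}$ belong to clusters preceding $C$. Hence, all routes of the clusters $C'\succeq C$ were free when $a_i$ was chosen. By the rule of Step 2, those of them that serve $v$ weigh at most $z(\mathcal S_i)\le m_C$. □

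The next lemma shows that no prize is lost. The left side of (5.8) has the following meaning. Choose each cluster $C$ with probability $m_C$ and each route $W$ with probability $\tau_W$, all independently. Then it is the probability that, for some chosen cluster $C$, the node $v$ lies in $U_C$ or is served by a chosen route of $\mathcal W_C$.

**Lemma 5.** *For every node $v$,*
$$1-\prod_C(1-q_{Cv}m_C)\ge y_v. \tag{5.8}$$

P r o o f. If $v\in H$, then $v$ belongs to the core of a heavy cluster $C$. For this cluster, $q_{Cv}=1$ and $m_C\ge y_v$, and (5.8) follows.

Now let $y_v<7/8$. Fix a cluster $C$ and put
$$u=y_v^C/m_C,\qquad s=\sum_{C'\succ C}y_v^{C'}.$$
By (5.2), we have $0\le u\le1$ and
$$s\le(1-u)m_C,\qquad s\le7/8-um_C. \tag{5.9}$$
We claim that
$$q_{Cv}(1-s)\ge u. \tag{5.10}$$

If $q_{Cv}=1$, this follows from the first inequality of (5.9), because $m_C\le1$. Otherwise $v\notin U_C$, so $u<1/2$, and every route of $\mathcal W_C$ serving $v$ has $\tau_W=9z_W/m_C$. For $u\le1/2$, we have $e^{2u}\ge1+2u\ge1/(1-u)$. Together with $e^{7u}\ge1+7u$, this gives
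$$q_{Cv}\ge1-e^{-9u}\ge1-\frac{1-u}{1+7u}=\frac{8u}{1+7u}.$$
Adding the inequalities (5.9) with coefficients $u$ and $1-u$ gives $s\le\frac78(1-u)$, that is, $1-s\ge(1+7u)/8$. This proves (5.10).

Multiplying (5.10) by $m_C$, we obtain
$$(1-q_{Cv}m_C)\Big(1-\sum_{C'\succ C}y_v^{C'}\Big)\le1-\sum_{C'\succeq C}y_v^{C'}.$$
Induction from the last cluster to the first now yields $\prod_C(1-q_{Cv}m_C)\le1-y_v$. □

**Theorem 3.** *Algorithm $\mathcal A_B$ runs in polynomial time and fails only if $B<\mathrm{OPT}$. Whenever it does not fail, it returns a feasible solution of cost at most $\rho B$.*

P r o o f. The claim about failure is part of Lemma 3. Splitting creates $O(n)$ additional routes, and there are $O(n)$ clusters. Thus, the running time is polynomial by Lemmas 1–3.

*Feasibility.* Every route of $\mathcal W_C$ contains a node of $V_C$, and $T_C$ visits all of $V_C$. Hence, Steps 7 and 9 produce one closed walk with a depot for each $C\in O$. Lemmas 2 and 4(a) give $|O|\le k$. The output visits $U_O$ and all nodes served by the routes of $Y$. By Lemmas 2 and 5 and by (3.7), its prize is at least
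$$p(U_O)+\Psi(\chi^Y)\ge p(U_O)+\Psi(\tau)=\Phi(\chi^O)\ge\Phi(m)\ge\sum_{v\in V}p_vy_v\ge Q.$$

*Cost of the routes.* A light cluster has $\ell_C\le L$, because $\ell_C$ is a weighted average of the costs of its routes. A heavy cluster has $\ell_C\le\frac43m_C\ell_C$. Therefore, (3.2) and Lemma 4(d) imply
$$\sum_{C\in O}\ell_C\le\frac43\sum_Cm_C\ell_C+L\le\frac83L+L\le4L. \tag{5.11}$$

The walks supplied by Lemma 1 in Step 7 cost at most $2\alpha\ell_C$. Every cluster has $z(\mathcal W_C)\ge\frac34m_C$, so its cheapest route, including the depot, costs at most $\frac43\ell_C\le2\ell_C$. Consequently,
$$\sum_{C\in O}\ell(F_C)\le(3K+2L)+(2\alpha+2)\cdot4L=4K+4L.$$
Next, $\sum_{W\in\mathcal W_C}\tau_W\ell(W)\le9\ell_C$. By (3.2), (5.11), and Lemma 4(d), the detours cost at most
$$36L+(K+2L)=K+38L.$$

*Penalties.* A node $v\notin H$ has $1-y_v>1/8$. By (3.7), the total penalty of such nodes is at most $8B$. A skipped node of $H$ belongs to the core of a heavy cluster outside $O$. A heavy cluster with $m_C<1$ is not expensive, so $\pi(V_C)\le K$ for it. By (3.3) and (5.3), the skipped nodes of $H$ contribute at most $B+K$. All penalties together are thus at most $K+9B\le K+2L$.

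The three bounds add up to
$$6K+44L=(48\alpha+80)L=\rho B.\qquad\square$$

Our main result follows.

**Theorem 4.** *For the $k$-PCATSP with costs satisfying (2.1), Algorithm $\mathcal A$ finds at most $k$ routes that collect a prize of at least $Q$ and have total cost, penalties included, at most $\rho\cdot\mathrm{OPT}$. Its running time is polynomial in the input length, with $k$ part of the input. For $\alpha=15$, the ratio (4.1) equals $2400(\beta+1)$.*

P r o o f. If the first call succeeds, then by Theorem 3 its solution has an integer cost smaller than one, and is therefore optimal. Otherwise, $\mathrm{OPT}>0$.

The initial value of $B_1$ bounds the cost of a single route through all nodes. Hence, it is at least $\mathrm{OPT}$, and $\mathcal A_{B_1}$ succeeds. By Theorem 3, the loop preserves two properties: $B_0<\mathrm{OPT}$, and $\mathcal A_{B_1}$ succeeds. After polynomially many iterations, $B_1=B_0+1\le\mathrm{OPT}$. The output therefore costs at most $\rho B_1\le\rho\cdot\mathrm{OPT}$. □

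**Remark 1.** For $n\ge2$, single-node routes can be forbidden at the price of doubling the ratio. Add $\min_{v\ne r}d(r,v)$ to each opening cost $f_r$. This at most doubles the cost of any route with two or more nodes. In the output, the added amount pays for replacing each single-node route by a round trip.

**Remark 2.** The rounding has a consequence that does not mention prizes. Let closed walks of cost at most $L$ each have weights $z_W\ge0$ with $\sum_W z_W\le k$ and $\sum_W z_Wc(W)\le L$. Then there is a random family of at most $k$ closed walks, always of total cost at most $800L$, that visits each node $v$ with probability at least
$$y_v=\min\Big\{1,\sum_{W\ni v}z_W\Big\}.$$
Indeed, take $D=V$, $f=0$, $\pi=0$, and $\alpha=15$. For any $p\ge0$, the proof of Theorem 3 gives at most $k$ walks of total cost at most $800L$ and prize at least $\sum_vp_vy_v$. By the separation theorem, some convex combination of the incidence vectors of the visited sets dominates $y$.

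## 6. Conclusion

Under the triangle inequality, the asymmetric prize-collecting problem with a quota admits a fixed approximation ratio for any number of freely placed tours. The enumeration of their locations can be replaced by rounding a linear program, with no violation of the fleet size or of the quota.

Two questions remain open. The first is whether, without the quota, the ratio for arbitrary $k$ can be brought within a small additive term of the ratio for the ATSP, as [16] achieves for $k=1$. The second is whether two or more quotas can be met simultaneously by $k$ tours within a fixed ratio. Remark 2 preserves several prize totals only in expectation.
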